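# THE ORDER OF FIRST DERIVATIVE METHODS FOR OPTIMIZING EIGENVALUES OF SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the largest eigenvalue of a symmetric matrix $A(x)$, $x\in\Re^m$, can be minimized without second derivatives. We assume that $A$ has a Lipschitz second derivative and that the minimizer is transversal, with positive definite dual matrix and reduced Hessian. Let the optimal multiplicity $t$ be known, suppose that $d=m+1-t(t+1)/2\ge1$, and let $\tau_d>1$ solve $\tau^{d+1}=\tau^d+1$. We give a method with local R-order $\tau_d$ that uses only the $t$ largest eigenvalues and the projected first derivatives. Conversely, no deterministic method using $A$ and its first derivatives can guarantee an order above $\tau_{d-1}$ if $d\ge2$, or above $\tau_1=(1+\sqrt5)/2$ if $d=1$. For large $d$, doubling the number of correct digits therefore costs $(1+o(1))\,d/\log_2d$ evaluations. This asymptotic lower bound persists for analytic $A$. It also persists for affine $A$, if the matrix order may grow with the number of steps and the method sees only the eigenvalues and projected derivatives in a fixed ball. Finally, for $t=1$ and large $d$, we give a gradient method whose order exceeds the classical secant order $\tau_d$.

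**Key words.** multiple eigenvalues, secant methods, order of convergence, lower bounds

**AMS subject classifications.** 15A18, 65K10, 90C53, 90C60

## 1. Introduction

Consider a real symmetric matrix $A(x)$ of order $n$, with eigenvalues $\lambda_1(x)\ge\cdots\ge\lambda_n(x)$, and the problem
$$\min_{x\in\Re^m}\ \phi(x),\qquad \phi(x)=\lambda_1(x).\tag{1.1}$$
Suppose that $\lambda_1$ has multiplicity $t$ at a local minimizer $x^*$. Under a transversality condition, the nearby points with this multiplicity form a manifold of dimension
$$d=m+1-\tfrac12t(t+1).$$
Overton and Womersley [13] proved quadratic convergence for two iterations. The first applies when $d=0$. It needs only $\lambda_1,\dots,\lambda_t$ and the first derivatives of $A$ projected on the corresponding eigenvectors. The second applies for all $d$, and it also needs the second derivatives of $A$ and the remaining $n-t$ eigenpairs. They state, without proof, that second derivative information is necessary in the general case.

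That information is often the most expensive part of the computation, and much later work approximates or avoids it; see for example [6,9]. Other recent work retains it and weakens the regularity assumptions [2]. The purpose of this paper is to prove the statement made in [13], and to determine how much speed is lost without second derivatives.

For real $s\ge0$ and integer $d\ge2$, define $\tau_s>1$ and $\sigma_d>1$ by
$$\tau_s^{\,s}(\tau_s-1)=1,\qquad(\sigma_d^{\,d-1}-1)(\sigma_d-1)=2.\tag{1.2}$$
Thus $\tau_0=2$, $\tau_1\approx1.618$, $\tau_2\approx1.466$, and $\sigma_d<2$ for $d\ge3$. Substituting $1+c(\log d)/d$ in (1.2) shows that $\log\tau_d$ and $\log\sigma_d$ are both asymptotic to $(\log d)/d$.

Our results concern regular minimizers, defined in Section 2, with $t$ known and $d\ge1$. Let $\tau_{\rm opt}$ be the supremum of the R-orders, per evaluation, that a deterministic first derivative method can guarantee locally for functions $A$ with a Lipschitz second derivative. We prove that
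$$\tau_{\rm opt}=\tfrac12(1+\sqrt5)\quad(d=1),\qquad\tau_d\le\tau_{\rm opt}\le\tau_{d-1}\quad(d\ge2).\tag{1.3}$$
These bounds involve $m$ and $t$ only through $d$, and do not involve $n$. The order $\tau_d$ is attained with exactly the information used by the first iteration of [13]. The upper limit allows any choice of evaluation points, unlimited memory and unlimited computation.

By (1.2), $(d-1)\log\tau_{d-1}<d\log\tau_d$. So (1.3) determines the asymptotic number of evaluations within a factor $d/(d-1)$. We do not determine $\tau_{\rm opt}$ exactly for $d\ge2$. We do show that the obvious guess $\tau_d$ is wrong when $t=1$ and $d$ is large.

The case $t=1$ is ordinary smooth minimization, where $\tau_d$ is familiar. It is the order of the secant method for $d$ equations when the steps are in general position [12]. Schuller [15] obtained it for certain variable metric methods, and Burdakov [4] studied symmetric secant updates. The idea of approximating only a reduced Hessian is standard in constrained optimization [11], and explicit superlinear rates for the classical updates are given in [14].

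Limits on the attainable order go back to Brent, Winograd and Wolfe [3] for one variable, and to Woźniakowski [19] and Jankowska [7] for systems of equations. Minimization is different, because a perturbation of the equations must be a gradient and must also preserve the observed function values. The modern lower bounds [1,5,20] let the dimension grow with the number of evaluations. We know of no earlier bound like (1.3) for arbitrary gradient methods in a fixed dimension $d\ge2$.

The paper is organized as follows. Sections 2 and 3 give the assumptions and a local reduction. Sections 4 and 5 prove the two halves of (1.3), and Section 5 also treats analytic data. Section 6 concerns affine functions, and Section 7 improves on the secant order.

## 2. Notation and Assumptions

The function $A$ is defined on a bounded open ball $\mathcal D$ and is of class $C^{2,1}$, meaning that its second derivative is Lipschitz. As in [13], subscripts denote derivatives and square brackets their action, for example $[A_xv]$ and $[A_{xx}vv]$. We write $S\bullet S'={\rm tr}\,SS'$. The traceless part of $S$ is $S^\circ$.

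The *full data* at $x$ are $A(x)$ and $A_x(x)$. The *spectral data* are $\Lambda={\rm Diag}(\lambda_1(x),\dots,\lambda_t(x))$ and the linear map
$$[Gv]=Q_1^T[A_x(x)v]Q_1,$$
where $Q_1$ is an arbitrary choice of corresponding orthonormal eigenvectors. The matrix $Q_1$ itself is not part of the spectral data.

A *method* is any deterministic rule that chooses $x_k\in\mathcal D$ from the data at $x_0,\dots,x_{k-1}$. The R-order of a sequence converging to $x^*$ is $\liminf_k\{-\log\|x_k-x^*\|\}^{1/k}$.

Let $\lambda^*=\lambda_1(x^*)$ have multiplicity exactly $t$, with eigenvectors $Q_1^*$ and associated map $G^*$. Let $T=\{v:[G^*v]^\circ=0\}$. We call $x^*$ a *regular minimizer* if the following hold.

1. The map $v\mapsto[G^*v]^\circ$ is onto the traceless symmetric matrices, so that $\dim T=d$.
2. There is a positive definite $U^*$ with ${\rm tr}\,U^*=1$ and $U^*\bullet[G^*v]=0$ for all $v$.
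3. For all nonzero $v\in T$, with everything evaluated at $x^*$,
$$W^*(v):=U^*\bullet Q_1^{*T}\big\{[A_{xx}vv]+2[A_xv](\lambda^*I-A)^\dagger[A_xv]\big\}Q_1^*>0.$$

These are the rank and curvature conditions of [13, Theorem 7], together with strict complementarity. Condition 2 implies that $G^*$ vanishes on $T$. We write $\Pi$ for the orthogonal projector onto $T$, and $\Pi^\perp=I-\Pi$.

The *bounds of the problem* consist of:

- the number $m$;
- an upper bound for the $C^{2,1}$ norm of $A$, measured in the operator norm;
- positive lower bounds for $\lambda_t(x^*)-\lambda_{t+1}(x^*)$, the distance from $x^*$ to $\partial\mathcal D$, the smallest singular value in condition 1, and $W^*$ on unit vectors of $T$.

All constants in Sections 3 and 4 depend only on these bounds.

## 3. The Reduced Matrix

We use a smooth basis for the invariant subspace, in the manner of Shapiro and Fan [16]. The spectral projector $P(x)$ belonging to $\lambda_1,\dots,\lambda_t$ is $C^{2,1}$ near $x^*$, by its contour integral formula. So are
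$$Q(x)=P(x)Q_1^*\{Q_1^{*T}P(x)Q_1^*\}^{-1/2},\qquad B(x)=Q(x)^TA(x)Q(x).$$
We have $AQ=QB$, and the eigenvalues of $B$ are $\lambda_1,\dots,\lambda_t$. With $\Gamma=Q^T[Q_xv]$, which is skew-symmetric,
$$[B_xv]=Q^T[A_xv]Q+B\Gamma-\Gamma B.\tag{3.1}$$
In particular $B_x(x^*)=G^*$. Also
$$U^*\bullet[B_{xx}(x^*)vv]=W^*(v)\qquad(v\in T).\tag{3.2}$$
To see this, differentiate $AQ=QB$ along $v$ at $x^*$, where $B'=0$. One differentiation gives $(I-P)Q'=(\lambda^*I-A)^\dagger A'Q$. Two give $B''=Q^TA''Q+2Q^TA'Q'$. Now use $Q^TA'P=0$.

For a function $F$ whose values are symmetric matrices of order $t$, put
$$\Psi_F(x,\omega,U)=\big(F(x)-\omega I,\ \ {\rm tr}\,U-1,\ \ U\bullet F_x(x)\big).$$
Then $\Psi_B$ vanishes at $Z^*=(x^*,\lambda^*,U^*)$.

**LEMMA 1.** *Let $W$ be a symmetric matrix that is positive definite on $T$. Then*
$$(v,\mu,V)\mapsto\big([G^*v]-\mu I,\ \ {\rm tr}\,V,\ \ V\bullet G^*+Wv\big)$$
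*is invertible. The inverse is uniformly bounded when $W$ is bounded and uniformly positive definite on $T$.*

*Proof.* For an element of the kernel, the first equation gives $v\in T$ and $\mu=0$. Applying the third to $v$ gives $v=0$. Condition 1 then gives $V=0$. The system is square, and uniformity follows by compactness. □

In particular, the Jacobian of $\Psi_B$ at $Z^*$ is invertible.

Spectral data at different points are expressed in unrelated bases. They can be aligned without knowing the eigenvectors. Fix a starting point $\widehat x$ near $x^*$, with data $\widehat\Lambda,\widehat G$. Let $v_1,v_2$ be the least norm solutions of
$$[\widehat Gv_1]^\circ={\rm Diag}(1,\dots,t)^\circ,\qquad[\widehat Gv_2]^\circ=(\mathbf 1\mathbf 1^T)^\circ.$$
Given the data $\Lambda,G$ at $x$, choose an orthogonal $R$ such that $R^T[Gv_1]R$ is diagonal with increasing entries, and the off-diagonal entries in the first row of $R^T[Gv_2]R$ are positive. We call
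$$\widetilde B(x)=R^T\Lambda R,\qquad[\widetilde G(x)v]=R^T[Gv]R$$
the *aligned data*.

**LEMMA 2.** *For $\widehat x$ and $x$ near $x^*$, the aligned data are well defined. For a suitable choice of $Q_1^*$, there is a quadratic matrix polynomial $F$ with bounded coefficients such that $F(x^*)=\lambda^*I$, $F_x(x^*)=G^*$, (3.2) holds with $F$ in place of $B$, and, with $s=x-x^*$,*
$$\widetilde B(x)=F(x)+O(\|s\|^3),\qquad\widetilde G(x)=F_x(x)+O(\|s\|^2+\|\Pi^\perp s\|).\tag{3.3}$$

*Proof.* First choose $Q_1^*$ so that $Q(\widehat x)$ is the basis used at $\widehat x$. The matrices $Q^T[A_xv_i]Q$ are $C^{1,1}$ and close to their values at $\widehat x$. The first has well separated eigenvalues, and the second fixes the relative signs of its eigenvectors. Hence, up to an overall sign, the aligned basis is $Q(x)R(x)$ with $R$ of class $C^{1,1}$. Replacing $Q_1^*$ by $Q_1^*R(x^*)$, we may write $R=I+[\Omega s]+O(\|s\|^2)$ with $[\Omega s]$ skew-symmetric. Define
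$$F(x)=\lambda^*I+[G^*s]+\tfrac12[B_{xx}(x^*)ss]+[G^*s][\Omega s]-[\Omega s][G^*s].$$
Expanding $\widetilde B-\lambda^*I=R^T(B-\lambda^*I)R$ gives the first estimate. By (3.1),
$$[\widetilde Gv]=[G^*v]+[B_{xx}(x^*)sv]+[G^*v][\Omega s]-[\Omega s][G^*v]+O(\|s\|^2+\|[G^*s]\|)$$
for unit $v$. The same expansion holds for $[F_xv]$. Since $G^*$ vanishes on $T$, the remaining assertions follow. □

The *dual estimate* at $x$ is the least squares solution of ${\rm tr}\,U=1$, $U\bullet\widetilde G(x)=0$. This system has full column rank and is consistent at $x^*$, so the estimate is $U^*+O(\|s\|)$. Similarly, the projector $\Pi(x)$ onto $\{v:[\widetilde G(x)v]^\circ=0\}$ satisfies
$$\|\Pi(x)-\Pi\|\le C_0\|x-x^*\|.\tag{3.4}$$

## 4. A Secant Iteration

Assume $d\ge1$ and write $\tau=\tau_d$. The iteration fits a quadratic model to the last $d+1$ evaluations. These cannot determine a second derivative in $m$ variables. However, the errors stay so close to $T$ that the undetermined part does not matter.

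**ITERATION 1.** *Given a starting point $\widehat x$:*

1. *Let $r$ be $\lambda_1(\widehat x)-\lambda_t(\widehat x)$ plus the residual norm of the dual estimate at $\widehat x$. Stop if $r=0$. Define $\rho_k=h^{1+\tau^k}$ for $k\ge-1$, with $h$ chosen so that $\rho_d^3=r$.*
2. *Let $z_0,z_1,\dots$ run cyclically through an orthonormal basis of the range of $\Pi(\widehat x)$. Set $x_j=\widehat x+\rho_jz_j$ for $0\le j\le d$, and set $k=d$.*
3. *Form the model*
$$M(x)=\widetilde B(x_k)+[\widetilde G(x_k)\{x-x_k\}]+\tfrac12[H\{x-x_k\}\{x-x_k\}],$$
*where the symmetric bilinear map $H$ minimizes, in Frobenius norms,*
$$\|H\|^2+\sum_{j=k-d}^{k-1}\left\{\frac{\|M(x_j)-\widetilde B(x_j)\|^2}{\rho_j^6}+\frac{\|M_x(x_j)-\widetilde G(x_j)\|^2}{\rho_j^2\rho_{j-1}^2}\right\}.\tag{4.1}$$
4. *Take two Newton steps for $\Psi_M=0$, starting from $x_k$, $\lambda_1(x_k)$ and the dual estimate at $x_k$. Let $\overline x$ be the $x$ component of the result.*
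5. *Set $x_{k+1}=\overline x+\rho_{k+1}\Pi(x_k)z_{k+1}$. Increase $k$ by one and return to Step 3.*

Each pass needs spectral data at one new point. The remaining work is linear algebra of size polynomial in $m$.

**THEOREM 1.** *Let $x^*$ be a regular minimizer with $d\ge1$. There is $\epsilon>0$, depending only on the bounds of the problem, such that if $0<\|\widehat x-x^*\|\le\epsilon$, then Iteration 1 is well defined and*
$$\|x_k-x^*\|\le2^{-\tau_d^k}\qquad\text{for all }k\ge0.$$

*Proof.* Clearly $r=O(\|\widehat x-x^*\|)$. By (3.1), $\Psi_B$ is $O(r)$ at $\widehat x$, $\lambda_1(\widehat x)$ and the dual estimate, expressed in the basis $Q(\widehat x)$. Lemma 1 then gives $\|\widehat x-x^*\|=O(r)=O(\rho_d^3)$. Thus $h$ is positive and tends to zero with $\epsilon$. The radii satisfy
$$\rho_k\rho_{k-d}=h\rho_{k+1},\qquad\rho_{k-1}^2\le\rho_k,\qquad\rho_k/\rho_{k-1}\le h^{1-1/\tau}.\tag{4.2}$$

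Put $s_j=x_j-x^*$. We prove by induction that
$$\|s_j-\rho_jz_j\|\le\frac{\rho_j}{4d},\qquad\|\Pi^\perp s_j\|\le(2C_0+1)\rho_j\rho_{j-1}.\tag{4.3}$$
This implies the theorem when $h\le\frac12$. It holds for $j\le d$ by (3.4). Assume it for $j\le k$, and write $\rho=\rho_k$ and $\delta=\rho_{k-d}$.

We first estimate $E=H-F_{xx}$. By (3.3) and (4.3), the errors in the two pieces of data at $x_j$ are $O(\rho_j^3)$ and $O(\rho_j\rho_{j-1})$. If we took $H=F_{xx}$, then $M-F$ would be affine, with value $O(\rho^3)$ at $x_k$ and derivative $O(\rho\rho_{k-1})$. So (4.1) would be $O(1)$, and it is therefore $O(1)$ at its minimizer too. Subtract the two sets of residuals. With $w_j=(x_j-x_k)/\rho_j$ for $k-d\le j<k$, we obtain
$$E=O(1),\qquad[Ew_jw_j]=O(\rho_j),\qquad[Ew_j\,\cdot\,]=O(\rho_{j-1}).$$

If $i<j$ are both in this range, then $\rho_{j-1}\le\delta$. By symmetry, $[Ew_iw_j]=O(\delta)$ for all $i,j$. Furthermore $[Ew_j\,\cdot\,]$ and $\Pi^\perp w_j$ are $O(\sqrt\delta)$, by (4.2) and (4.3). The vectors $\Pi w_j$ lie within $1/(2d)$ of the orthonormal vectors $z_j$, so they form a well conditioned basis of $T$. Every unit vector of $T$ is thus a bounded combination of the $w_j$ plus $O(\sqrt\delta)$. Consequently
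$$[Evv']=O(\delta),\qquad[Ev\,\cdot\,]=O(\sqrt\delta)\qquad\text{for unit }v,v'\in T.\tag{4.4}$$
Let $D=M-F$. Since $\Pi^\perp s_k=O(\rho\delta)$, expansion about $x_k$ gives
$$D(x^*)=O(\rho^2\delta),\qquad D_x(x^*)\Pi=O(\rho\delta),\qquad D_x(x^*)=O(\rho\sqrt\delta).\tag{4.5}$$

Next we locate a zero of $\Psi_M$. By (4.4), $U^*\bullet H$ is bounded and uniformly positive definite on $T$. By Lemma 1, the Jacobian of $\Psi_M$ has a bounded inverse in a fixed neighborhood of $Z^*$. It is also uniformly Lipschitz there.

Let $g=U^*\bullet D_x(x^*)$. The map $V\mapsto V\bullet G^*$ takes the traceless matrices bijectively onto $T^\perp$. Choose a traceless $V=O(\rho\sqrt\delta)$ with $V\bullet G^*=-\Pi^\perp g$. Then
$$\Psi_M(x^*,\lambda^*,U^*+V)=\big(D(x^*),\ 0,\ \Pi g+V\bullet D_x(x^*)\big)=O(\rho\delta).$$
By the Newton–Kantorovich theorem, $\Psi_M$ has a zero within $O(\rho\delta)$ of this point. Let $x^*+e$ be its $x$ component. From $M(x^*+e)^\circ=0$ and (4.5) we get $[G^*e]^\circ=O(\rho^2\delta)$, and hence $\Pi^\perp e=O(\rho^2\delta)$.

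Step 4 starts within $O(\rho)$ of this zero, and so ends within $O(\rho^4)$ of it. Using (4.2),
$$\overline x-x^*=O(h\rho_{k+1}),\qquad\Pi^\perp(\overline x-x^*)=O(h\rho_{k+1}\rho_k).$$
Finally, (3.4) gives $\Pi(x_k)z_{k+1}=z_{k+1}+O(h)$ and $\|\Pi^\perp\Pi(x_k)z_{k+1}\|\le2C_0\rho_k$. For small $h$, this proves (4.3) for $j=k+1$. □

## 5. The Lower Bound

We construct the function while the method runs, as in the resisting oracle arguments of Nemirovsky and Yudin [10]. The main point is geometric. The last $d-1$ evaluation points lie in an affine subspace of codimension two. A product of two affine functions that vanish on this subspace is invisible at those points. It can nevertheless push the minimizer away from a hyperplane containing the subspace and the next point.

Put $q=\max(1,d-1)$.

**LEMMA 3.** *Let $f,a$ be $C^2$ near $0\in\Re^d$, with $\nabla f(0)=0$, $\nabla^2f(0)=I$ and $a(0)=1$. Fix $R_0\ge1$ and a sufficiently small $\eta>0$. Points $y_0,y_1,\dots$ of norm at most $R_0$ are presented one at a time. After seeing $y_k$ we choose a function $p_k$, on which later points may depend.*

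*We can arrange that $p_k$ and $\nabla p_k$ vanish at $y_0,\dots,y_{k-1}$, and that $f+ap$, with $p=\sum p_k$, has a unique critical point $c$ in a fixed ball about $0$. In addition we can arrange either of the following, with $C$ independent of the points.*

*(a) $\sum_k\|p_k\|_{C^3(\Re^d)}=O(\eta)$, and $\|y_k-c\|\ge\exp(-C\tau_q^k)$ for all $k$.*

*(b) If $d\ge2$: each $p_k$ is a polynomial with $p_k(y_k)=0$, and $\|y_k-c\|\ge\exp(-C\sigma_d^k)$ for all $k$. On each bounded subset of $\mathbb C^d$, the sum $\sum_k\sup|p_k|$ is finite and tends to zero with $\eta$.*

*Proof.* Put $\gamma_k=1$ for $k<0$. For $k\ge0$ define, in the two cases respectively,
$$\gamma_k=\eta^{(k+1)^2}\gamma_{k-1}\gamma_{k-1-q},\qquad\gamma_k=\eta^{(k+1)^2}\gamma_{k-1}\prod_{i\ge1}\gamma_{k-1-iq}^2.$$
Let $\tau$ stand for $\tau_q$ or $\sigma_d$ accordingly. Then $e_k=-\log\gamma_k$ satisfies
$$e_k=\sum_{i\ge1}b_ie_{k-i}+(k+1)^2\log(1/\eta),$$
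where $b_i\ge0$ and $\sum b_i\tau^{-i}=1$ by (1.2). By induction, $e_k\tau^{-k}\le\log(1/\eta)\sum_{j=0}^k(j+1)^2\tau^{-j}$, which is bounded. So it suffices to achieve $\|y_k-c\|\ge\gamma_k/2$.

Fix a ball $Y$ about $0$ on which $\|\nabla^2f-I\|\le1/40$ and $|a-1|\le1/40$. Let $f_k=f+a\sum_{j\le k}p_j$. The bounds on $p_k$ proved below ensure, for small $\eta$, that $\|\nabla^2f_k-I\|\le1/20$ on $Y$ and that $f_k$ has a unique critical point $c_k\in Y$.

We shall construct affine subspaces $L_k$ of dimension $q-1$, containing every $y_j$ with $k-q<j\le k$, such that
$${\rm dist}(c_k,L_k)\ge\gamma_k,\qquad\|c_k-c_{k-1}\|\le5\gamma_k.\tag{5.1}$$
Start with $c_{-1}=0$ and any $L_{-1}$ at distance $1$ from $0$. Since $\gamma_k\le\eta\gamma_{k-1}$, (5.1) implies
$${\rm dist}(c_l,L_j)\ge\gamma_j/2\qquad(l\ge j).\tag{5.2}$$
Letting $l\to\infty$ will complete the proof.

Suppose $y_k$ is presented, and write $\overline c=c_{k-1}$. If $d\ge2$, choose a hyperplane $\Sigma$ containing $L_{k-1}$ and $y_k$, and choose $L_k\subset\Sigma$. This is possible because the at most $q$ points that $L_k$ must contain lie in $\Sigma$. If $d=1$, take $\Sigma=L_k=\{y_k\}$. Let $\ell$ be an affine function with unit gradient that vanishes on $\Sigma$. If $|\ell(\overline c)|\ge\gamma_k$, take $p_k=0$, and (5.1) holds. From now on assume $|\ell(\overline c)|<\gamma_k$.

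Let $d\ge2$. Choose an affine $\ell'$, with unit gradient orthogonal to $\nabla\ell$, such that $L_{k-1}=\{\ell=\ell'=0\}$. By (5.1), $|\ell'(\overline c)|\ge\gamma_{k-1}/2$. Put
$$p_k(y)=4\gamma_k\,\ell(y)\,\frac{\ell'(y)}{\ell'(\overline c)}\,\chi(y).\tag{5.3}$$
This vanishes at $y_k$, and it vanishes with its gradient on $L_{k-1}$. The factor $\chi$ must take care of the points $y_j$ with $j\le k-1-q$.

In case (a), let $R=\gamma_{k-1-q}/2$ and $\chi(y)=\psi((y-\overline c)/R)$. Here $\psi$ is a fixed smooth function, equal to $1$ near $0$ and supported in the open unit ball. By (5.2) the older points lie outside the support of $\chi$. On this support, $|\ell|\le2R$ and $|\ell'/\ell'(\overline c)|\le4R/\gamma_{k-1}$. Each differentiation costs a factor $O(1/R)$, so
$$\|p_k\|_{C^3}=O\big(\gamma_k/(\gamma_{k-1}R)\big)=O(\eta^{(k+1)^2}).\tag{5.4}$$

In case (b), let
$$\chi(y)=\prod_j\frac{{\rm dist}(y,L_j)^2}{{\rm dist}(\overline c,L_j)^2},$$
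where $j$ runs through the nonnegative numbers $k-1-iq$ with $i\ge1$. This polynomial vanishes with its gradient at each older point. By (5.2), $\|\nabla\chi(\overline c)\|\le8/\gamma_{k-1}$. On the complex ball of radius $R_1$, (5.2) also gives
$$|p_k|\le2(2R_1+2R_0)^{2k+2}\,\eta^{(k+1)^2}.$$
This proves the assertion about $\sum\sup|p_k|$, and Cauchy's estimates bound the derivatives.

When $d=1$, only case (a) arises. Take $\nabla\ell=1$, let $\ell'$ have slope $1$ and vanish on $L_{k-1}$, and use the same $R$ and $\chi$. Put $p_k=4\gamma_k\ell\chi$ if $|\ell'(\overline c)|\ge R$, and $p_k=2\gamma_k\ell'^2\chi/\ell'(\overline c)$ otherwise. Both choices vanish with their derivatives at the earlier points and satisfy (5.4).

In every case, $\nabla p_k(\overline c)=4\gamma_k\{\nabla\ell+O(\eta)\}$ and $p_k(\overline c)=O(\eta\gamma_k)$. For the last choice when $d=1$, the second estimate uses $R\le\eta$, which holds for $k\ge2$. That choice cannot occur for $k=0$. For $k=1$ it gives $|p_k(\overline c)|=2\gamma_k|\ell'(\overline c)|$. So when $d=1$ we replace $R$ by $\min(R,R_2)$, where $R_2>0$ is a fixed number with $R_2\sup_Y\|\nabla a\|\le1/40$. This changes only the constant in (5.4), and gives $\|p_k\nabla a\|\le4\gamma_k/80$ at $\overline c$.

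Thus for small $\eta$ we always have
$$\nabla f_k(\overline c)=4\gamma_k(\nabla\ell+e),\qquad\|e\|\le1/20.$$
The Hessian bound now gives $c_k-\overline c=-4\gamma_k(\nabla\ell+e')$ with $\|e'\|\le1/4$. Hence $\|c_k-\overline c\|\le5\gamma_k$ and $|\ell(c_k)|\ge2\gamma_k$. Since $L_k\subset\Sigma$, this proves (5.1). □

To transfer the lemma to eigenvalues, choose a linear map $J:\Re^m\to\Re^d$ with kernel $T^\perp$ and $\|Jv\|^2=W^*(v)$ on $T$. Put $y(x)=J(x-x^*)$ and
$$A^p(x)=A(x)+p(y(x))I.$$
By condition 1, the set $\{B^\circ=0\}$ is a $C^2$ manifold near $x^*$ with tangent space $T$. So $y$ is a coordinate system on it. Let $\xi(y)$ be the inverse map, and define $f$ by $B(\xi(y))=f(y)I$. Differentiating this identity and taking inner products with $U^*$ gives $\nabla f(0)=0$ and, by (3.2), $\nabla^2f(0)=I$.

**LEMMA 4.** *There is a ball $\mathcal B$ about $x^*$ such that, for all $p$ of sufficiently small $C^3$ norm, $\lambda_1(A^p(x))$ has a unique minimizer $x^p$ in $\mathcal B$. This minimizer is regular, has multiplicity $t$, and tends to $x^*$ as $p\to0$. The point $y(x^p)$ is a critical point of $f+p$.*

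*Proof.* The reduced matrix of $A^p$ is $B^p=B+p(y)I$. The map $\Psi_{B^p}$ is $C^1$ close to $\Psi_B$, so by Lemma 1 it has a zero $(x^p,\omega^p,U^p)$ near $Z^*$. Conditions 1–3 persist there, by continuity and (3.2). Consider
$$\mathcal L(x)=U^p\bullet B^p(x)+\nu\|B(x)^\circ\|_F^2.$$
For a large fixed $\nu$ and $p=0$, its Hessian at $x^*$ is positive definite. Hence $\mathcal L$ is strictly convex on a fixed ball $\mathcal B$ for all small $p$. Its gradient vanishes at $x^p$. Also
$$\lambda_1(B^p)-U^p\bullet B^p\ge\lambda_{\min}(U^p)\,{\rm tr}\{\lambda_1(B)I-B\}\ge\lambda_{\min}(U^p)\|B^\circ\|_F.$$
After shrinking $\mathcal B$ we therefore have $\lambda_1(A^p)\ge\mathcal L$ on $\mathcal B$, with equality at $x^p$. So $x^p$ is the unique minimizer. It lies on the manifold, which gives the last assertion. □

**THEOREM 2.** *Let $x^*$ be a regular minimizer for $A$ with $d\ge1$, and let $\epsilon>0$ be small. There is a constant $C$ such that the following hold for every deterministic method using the full data.*

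1. *There is a function $p$, of $C^3$ norm at most $\epsilon$ on $y(\mathcal D)$, for which the method applied to $A^p$ satisfies*
$$\|x_k-x^p\|\ge\exp(-C\tau_q^k)\quad\text{for all }k,\qquad q=\max(1,d-1).$$
2. *If $d\ge2$, the same holds with $p$ entire and with $\sigma_d$ in place of $\tau_q$.*

*Proof.* Apply Lemma 3 with $a=1$ and $y_k=y(x_k)$. At $x_k$, give the method the data of $A^{p_0+\cdots+p_k}$. All later terms vanish with their gradients at $y_k$, so these are also the data of $A^p$. By Lemma 4, $c=y(x^p)$. Hence $\|x_k-x^p\|\ge\|y_k-c\|/\|J\|$. □

For small $\epsilon$ the problems $A^p$ have uniform bounds, so Theorem 1 applies to all of them with $\widehat x=x^*$. Together the two theorems prove (1.3).

Reporting estimates at which no evaluation is made does not help. To see this, modify the method so that it also evaluates its current estimate whenever $k$ is a square. Theorem 2 then shows that those estimates have error at least $\exp(-C\tau_q^{k+\sqrt k+1})$, so the limit on the R-order is unchanged.

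The proof also covers methods that see $A_{xx}$. In Lemma 3(a), take $p_k=4\gamma_k\ell\chi$ with $R=\gamma_{k-1}/2$ and $\gamma_k=\eta^{(k+1)^2}\gamma_{k-1}^2$. Then $p_k$ vanishes near all earlier points, and the limit on the order becomes $2$. Thus for $d\ge1$, the Newton iteration of [13] has the best order possible under its smoothness assumption.

## 6. The Affine Case

An affine function is determined by its full data at one point. For such functions, the second derivative information in [13] is the term of $W^*$ that involves the rest of the spectrum. We now show that methods using only spectral data cannot make up for its absence. This class includes all methods based on values and subgradients of $\phi$ computed from those data.

**THEOREM 3.** *Fix $t\ge1$ and $d\ge2$. There is a ball $\mathcal D$ about $0\in\Re^m$ and, for each small $\epsilon>0$, a constant $C$ with the following property. For every deterministic method using spectral data in $\mathcal D$ and every $N$, there is an affine $A$ of order at most $t(N+d+3)$, with a regular minimizer satisfying $\|x^*\|\le\epsilon$, such that, for a suitable choice of eigenvector bases,*
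$$\|x_k-x^*\|\ge\exp(-C\sigma_d^k)\qquad(0\le k\le N).$$
*The bounds of the problem are independent of $\epsilon$, $N$ and the method.*

*Proof.* We first realize the perturbations of Lemma 3(b) by affine families of operators. We use the creation operators of free probability [18].

Let $\mathcal H$ be the real Hilbert space with orthonormal basis $e_w$, indexed by the finite words $w$ in the letters $1,\dots,d$. Define $S_ie_w=e_{iw}$, $S(u)=\sum u_iS_i$ and $X(u)=S(u)+S(u)^T$. Since $S(u)^TS(u)=\|u\|^2I$, we have $\|X(u)\|\le2\|u\|$. For $\|u\|<1$,
$$R(u):=\{(1+\|u\|^2)I-X(u)\}^{-1}=\{I-S(u)\}^{-1}\{I-S(u)^T\}^{-1}$$
is positive definite. Its entries satisfy $R_{w\emptyset}(u)=u^w$, the monomial spelled by $w$.

Put $c_w=\frac12(2d)^{-|w|}$, so that $\sum c_w=1$, and define
$$\Phi_0(u)=\tfrac12\sum_wc_w\{R_{\emptyset\emptyset}(u)+R_{ww}(u)\}.$$
Odd powers of $X(u)$ have zero diagonal. Also $\|X(u)e_w\|^2=\|u\|^2+u_i^2$ when $w$ begins with $i$. The Neumann series therefore gives
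$$(1+\|u\|^2)\Phi_0(u)=1+\tfrac12\kappa\|u\|^2+O(\|u\|^4),\qquad\kappa=2+\tfrac1{2d}.$$
Set $a(u)=1+\|u\|^2$ and $f=a\Phi_0/\kappa$. These satisfy the hypotheses of Lemma 3.

Let $p$ be real, entire, and small on the polydisc of radius $2d$. Write $\kappa p=\sum\pi_wu^w$, using one word for each monomial. By Cauchy's estimates, $|\pi_w|\le c_w$. In the direct sum of copies of $\mathcal H$ indexed by the pairs $(w,\pm)$, let $b$ have components
$$\tfrac12\sqrt{c_w\pm\pi_w}\,(e_\emptyset\pm e_w).$$
Let $X$ and $R$ act on each copy. Then
$$\Phi(u):=b^TR(u)b=\Phi_0(u)+\kappa p(u).$$

Consider the affine family $\mathcal A(y)=X(y)+bb^T$. For $y=\Phi(u)u$ and $\omega=a(u)\Phi(u)$, the operator $\omega I-X(y)=\Phi(u)R(u)^{-1}$ is positive definite, and $b^T\{\omega I-X(y)\}^{-1}b=1$. So $\omega$ is a simple eigenvalue at the top of the spectrum of $\mathcal A(y)$. Calling it $\varphi(y)$, we have
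$$\varphi(\Phi(u)u)=\kappa\{f(u)+a(u)p(u)\}.\tag{6.1}$$
For all small $p$, the map $u\mapsto\Phi(u)u$ is $C^1$ close to the identity on a fixed small ball. Its image contains a fixed ball $\|y\|\le r_0$, where we take $r_0\le1/10$. By (6.1), the value and gradient of $\varphi$ at $\Phi(u)u$ are determined by $u$, $p(u)$ and $\nabla p(u)$.

Write $x=(y,Z)$, with $Z$ a traceless symmetric matrix of order $t$. Let $\mathcal D$ be the ball of radius $r_0$, and consider
$$\mathcal A(y)\otimes I+I\otimes Z.\tag{6.2}$$
We have $\varphi(y)\ge\|b\|^2-2\|y\|\ge0.7$, while the rest of the spectrum of $\mathcal A(y)$ is at most $0.2$. So the $t$ largest eigenvalues of (6.2) are $\varphi(y)+\lambda_i(Z)$, separated from the rest by at least $0.3$. In product bases, the spectral data depend only on $Z$, $\varphi(y)$ and $\nabla\varphi(y)$.

Now run the method against Lemma 3(b). When it asks for $(y_k,Z_k)$, solve $\Phi(u_k)u_k=y_k$ using the partial sum $p_0+\cdots+p_{k-1}$, and present $u_k$ to the lemma. Answer using $p_0+\cdots+p_k$. Since $p_j(u_k)=0$ for $j\ge k$, the relation between $u_k$ and $y_k$ holds for the final $p$. Since $\nabla p_j(u_k)=0$ for $j>k$, the answer is also correct for the final $p$.

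By (6.1), the convex function $\varphi$ is minimized at $y^*=\Phi(c)c$, with a uniformly positive definite Hessian. We have $\|y_k-y^*\|\ge\frac12\|u_k-c\|$, and $\|y^*\|\le\epsilon$ for small $\eta$.

It remains to pass to matrices, which we do by the interpolation property used in subspace methods [8]. Let $\zeta(y)$ be the leading unit eigenvector of $\mathcal A(y)$. Compress $\mathcal A$ to the span of $b$, $\zeta(y_0),\dots,\zeta(y_N)$, $\zeta(y^*)$ and the $d$ partial derivatives of $\zeta$ at $y^*$. The two spectral bounds above remain valid. The eigenvector equations at these points survive compression, as does the differentiated equation at $y^*$. So the values and gradients of $\varphi$ at these points, and its Hessian at $y^*$, are unchanged.

Let $A$ be (6.2) with this compression in place of $\mathcal A$. Then $x^*=(y^*,0)$ is a regular minimizer, with $U^*=I/t$ and uniform bounds. The method generates the same points $x_0,\dots,x_N$. □

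In particular, for $d\ge3$ no such method can guarantee quadratic convergence with constants independent of $n$.

## 7. A Special Case

Suppose that $t=1$, so that $\phi$ is $C^{2,1}$ near $x^*$ and $m=d$. We show that the symmetry of the Hessian can be used to exceed the secant order. The evaluations come in groups of three. The first in each group is deliberately displaced along the direction in which the Hessian is second least well known.

**THEOREM 4.** *Let $t=1$ and let $d$ be sufficiently large. There is a method using only gradients of $\phi$ that converges locally to every regular minimizer, with R-order at least $\tau_{d-1/7}>\tau_d$ per evaluation.*

*Proof.* Let $\tau=\tau_{d-1/7}$ and $\theta=\tau-1$, which is small for large $d$. Put
$$\rho_k=h^{\tau^k},\qquad r_k=\rho_k^{1-\theta^2},\qquad\mu_k=\rho_{k-d}^{1-3\theta^2}=\rho_k^\beta,\qquad N=\log(1/h).$$
By (1.2), $\beta=\theta-\theta^2/7+O(\theta^3)$. We fix $d$ and then take $h$ small. All $O$ and $o$ estimates in $h$ are uniform in $k$.

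In the analysis we use the inner product given by the Hessian $H^*$ at $x^*$, so that $H^*=I$. Write $s_i=x_i-x^*$. At the times $k=d,d+3,d+6,\dots$ we maintain the following.

(i) $\|s_i\|\le r_i$ for $i<k$, and we know a point $\overline x_k$ with $\|\overline x_k-x^*\|\le\rho_k$.

(ii) We know numbers $\alpha_{ji}$ with $|\alpha_{ji}|\le\rho_i^{-1-\theta^2}$ such that the Gram matrix of the vectors $v_j=\sum_{i=j}^{k-1}\alpha_{ji}s_i$, $k-d\le j<k$, is entrywise within $1/(2d)$ of $I$.

(iii) We know $H^*$ with error $O(\mu_k^{1/2})$.

To start from $\widehat x\ne x^*$, choose $h$ so that $\rho_d^2=\|\nabla\phi(\widehat x)\|$. Estimate $H^*$ by gradient differences with step $\rho_d$, and take $z_0,\dots,z_{d-1}$ orthonormal for this estimate. Put $x_j=\widehat x+\rho_jz_j$, $v_j=s_j/\rho_j$ and $\overline x_d=\widehat x$.

Assume (i)–(iii) at time $k$. Write $\mu=\mu_k$ and $K=\mu^{-\theta/2}$, so that $\mu_{k+1}=\mu K^{-2}$ and $\mu_{k+2}\le\mu K^{-4}$. Since $\theta$ is small, $\mu^{1/2}$ is negligible compared with all the powers of $1/K$ below. Also
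$$r_k\rho_{k-1}^{-1-\theta^2}\le\mu^{1/2}.\tag{7.1}$$
Orthonormalize $v_{k-1},\dots,v_{k-d}$, in this order, to obtain $f_d,\dots,f_1$. By (iii) and (7.1), the method can compute these vectors with error $O(\mu^{1/2})$, using $\overline x_k$ for $x^*$. This error is absorbed in the estimates below.

After evaluating the gradient at $x_l$, for $l=k,k+1,k+2$, we fit an affine map with symmetric Jacobian to the gradients at $x_{k-d},\dots,x_l$. We use least squares, with the $i$th residual divided by $r_i^2$. Let $\overline x_{l+1}$ be the zero of this map, and write the map as $g+(I+E)(x-x^*)$.

Provided $\|s_i\|\le r_i$, comparison with the map $x-x^*$ gives
$$g+Es_i=O(r_i^2)\qquad(k-d\le i\le l).\tag{7.2}$$
By (ii) and (7.1), $Ev_j=O(\mu_{j+d}+\mu^{1/2}\|E\|)$. Hence $E=O(\mu)$, and
$$Ef_1=O(\mu),\qquad Ef_2=O(\mu K^{-2}),\qquad Ef_i=O(\mu K^{-4})\quad(i\ge3).\tag{7.3}$$
Because $E$ is self-adjoint, these bounds hold for its rows as well as its columns.

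Define $a_0=N\rho_k$, $a_1=N\mu a_0$ and $a_2=N\mu K^{-2}a_1$. Since $\beta<\theta$, we have $a_i\ge\rho_{k+i}$. The three new points are
$$x_k=\overline x_k+a_0(f_1+Kf_2+f_3),\qquad x_{k+1}=\overline x_{k+1}+a_1f_1,\qquad x_{k+2}=\overline x_{k+2}+a_2f_2.$$
Put $u_i=s_{k+i}/a_i$. We shall find successively that $u_0=O(K)$, $u_1=O(1)$ and $u_2=O(K)$.

Up to powers of $N$, the three errors are then at most $\rho_k$ raised to the powers
$$1-\tfrac12\theta^2,\qquad1+\theta-\tfrac17\theta^2,\qquad1+2\theta+\tfrac3{14}\theta^2,$$
where terms $O(\theta^3)$ are omitted. The corresponding exponents of $r_k,r_{k+1},r_{k+2}$ are $1-\theta^2$, $1+\theta-\theta^2$ and $1+2\theta$. So each new point satisfies the proviso for (7.2). For the fit made at $l=k+i$, (7.2) gives
$$\overline x_{l+1}-x^*=a_i\{Eu_i+O(\mu^{3/2})\},\qquad Eu_j=O(\mu^{3/2})\quad(j<i).\tag{7.4}$$

Write vectors as triples, giving their components along $f_1$, along $f_2$, and in the span of $f_3,\dots,f_d$. By (i),
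$$u_0=(1,\ K,\ f_3)+o(1).$$
For the first fit, (7.3) gives $Eu_0=\mu\,(O(1),O(K^{-1}),O(K^{-3}))$. Hence
$$u_1=(1+o(1),\ o(K^{-1}),\ o(K^{-3})).$$
For the second fit, the first component of $Eu_0=O(\mu^{3/2})$ forces $E_{11}=O(\mu/K)$. So $Eu_1=\mu K^{-2}(O(K),O(1),O(K^{-2}))$, and
$$u_2=(o(K),\ 1+o(1),\ o(K^{-2})).$$
Elimination of the first two components gives
$$u_2=O(K^{-1})\,u_0+O(K)\,u_1+(0,\ 0,\ O(K^{-1})).$$
For the third fit, (7.3) and (7.4) therefore give $Eu_2=O(\mu K^{-5})$. Thus
$$\overline x_{k+3}-x^*=O(N^3\rho_k\mu^3K^{-7}).$$
The exponent of $\rho_k$ here is $1+3\theta+\frac{43}{14}\theta^2+O(\theta^3)$, which exceeds $\tau^3$. This proves (i) at time $k+3$. Property (iii) follows from $E=O(\mu)$.

For (ii), eliminate in the order $u_1,u_2,u_0$. This shows that their span contains $f_i+o(1)$ for $i=1,2,3$, with coefficients $O(K^2)$. So every unit vector in the span has coefficients $O(K^2)$. Its inner products with $v_{k-d+3},\dots,v_{k-1}$ are $o(1)$, because those vectors lie in the span of $f_4,\dots,f_d$.

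Orthonormalize $u_2,u_1,u_0$, in this order, to obtain $v_{k+2},v_{k+1},v_k$. The method computes the coefficients using $\overline x_{k+3}$ for $x^*$ and the fitted Jacobian for $H^*$. These are perturbations of size $O(\mu)$, so the resulting $v_j$ are orthonormal up to $o(1)$. The coefficient of $s_{k+i}$ is $O(K^2/a_i)$. This is at most $\rho_{k+i}^{-1-\theta^2}$, because $K^2=\rho_k^{-\beta\theta}$ and $\beta<\theta$. Thus (ii) holds at time $k+3$.

By induction, $\|x_k-x^*\|\le r_k$ for all $k$. The $d+1$ initial evaluations do not affect the R-order. □

## 8. Concluding Remarks

Under the smoothness assumption of [13], the division made there between $d=0$ and $d>0$ is forced. At regular minimizers with $d>0$, no deterministic first derivative method can guarantee an order above the golden ratio. For large $d$, one evaluation with second derivatives is worth about $d/\log_2d$ evaluations without them.

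For analytic data we have excluded quadratic convergence only when $d\ge3$. Some restriction is needed, because cubic interpolation has order two for smooth functions of one variable [17].

The exact value of $\tau_{\rm opt}$ for $d\ge2$ remains open. For $t=1$ and large $d$, Theorems 2 and 4 place it between $\tau_{d-1/7}$ and $\tau_{d-1}$. We have not treated randomized methods. Our iterations are designed to establish orders of convergence in exact arithmetic, and we make no claim about their practical efficiency.
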